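# Distribution-Free Learning among Many Actions: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider choice among $K$ actions with bounded and arbitrarily dependent payoffs after $n$ observations of all payoffs. A rule is risk neutral if the probability with which it chooses each action depends only on the expected payoffs. It is known that this property is compatible with minimax regret when there are two actions or when actions are independent. We determine its cost in general. The minimax regret of risk neutral rules equals $\min\{1,K^{1/4}/\sqrt n\}$ up to absolute constants. Finding an action that leads by $d$ requires order $\sqrt K/d^2$ observations, against $(\log K)/d^2$ for unrestricted rules and $K/d^2$ without foregone payoffs. The lower bound applies to every rule that is unaffected by correlation. The rule that attains it averages past payoffs with complex weights. At a logarithmic cost, the rule can also be made ex-ante improving and monotone in the expected payoffs.

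**Keywords:** fictitious play, foregone payoffs, dependent actions, risk neutrality, minimax regret, selection procedure, ex-ante improving.

**JEL classification numbers:** C44, D81, D83.

## 1 Introduction

If a decision maker cares only about expected payoffs, can she learn in a way that responds only to expected payoffs, and how much data does she need? We study this question in a stationary problem with $K$ actions. The payoffs of all actions are observed in each of $n$ independent instances. They are known to lie in $[0,1]$, and nothing else is known about their joint distribution.

One would expect a learning rule to choose an action more often when that action becomes better and its rivals become worse. We call such a rule *responsive*. A responsive rule is *risk neutral*: it has the same choice probabilities in any two environments with the same means. In particular it is *correlation neutral*: its choice probabilities depend only on the marginal distributions. These properties matter when actions are offered by interested parties. If a rule lacks the last one, some group of sellers can gain market share merely by coordinating the timing of good and bad outcomes. Spiegler (2006) shows how sellers exploit consumers who rely on samples.

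Schlag (2007) provides a complete solution in two cases. With two actions, his binomial average rule is risk neutral and attains minimax regret. With any number of *independent* actions, his binomial fictitious play is responsive and attains minimax risk. This rule randomly rounds each payoff to $0$ or $1$, preserving its mean, and chooses an action with the most successes. He shows that his argument breaks down for three or more dependent actions and leaves that case open. We will see that fictitious play can then choose the best action less often than blind guessing does, whatever the sample size.

Neutrality can be restored by looking at only one action in each observation. This discards the foregone payoffs, and order $K/d^2$ observations are then needed to find an action that leads by $d$ (Even-Dar et al., 2002, Mannor and Tsitsiklis, 2004). The other exact constructions that we know of also need at least order $K$ observations. The event lotteries of Witkowski et al. (2023) are risk neutral but require order $K\log K$ (Frongillo et al., 2021). Dughmi et al. (2017) implement logit choice in the true means, using an unbounded random number of draws whose expectation is at least linear in $K$. Börgers et al. (2004) and Oyarzun and Sarin (2013) study how one-step adjustment rules respond to means and to risk. Recent work on dependent payoffs, such as Painsky (2026), exploits correlation and does not seek neutrality.

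Our main result (Theorem 1) is that, for all $K$ and $n$, the minimax regret of neutral rules is of order
$$\min\{1,\;K^{1/4}/\sqrt n\}.$$
The upper and lower bounds differ by an absolute constant. The lower bound assumes only correlation neutrality, while the rule attaining it is risk neutral. The resulting sample sizes compare as follows.

| Class of rules | Observations needed to find an action that leads by $d$ |
|---|---|
| Unrestricted, foregone payoffs observed | $(\log K)/d^2$ |
| **Neutral, foregone payoffs observed (this paper)** | $\sqrt K/d^2$ |
| Foregone payoffs not observed | $K/d^2$ |

So no rule for dependent actions combines the neutrality and the speed that binomial fictitious play has under independence. The gap in the dependence on $K$ is exponential. Yet foregone payoffs remain valuable to a neutral decision maker, as they reduce the sample size by a factor $\sqrt K$. We also show (Theorem 2) that, up to logarithms, the same rate is attained by a single rule that is symmetric, responsive and ex-ante improving.

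The square root has the same origin as the one in quantum search, although our rules are ordinary randomized rules. The lower bound combines an estimate in the complex plane with the use of Markov's polynomial inequality due to Nisan and Szegedy (1994).

For the upper bound we need a function that is affine in each observation and is a valid probability for every sample. For noiseless search, such a function follows from Grover (1996) and a lemma of Aaronson and Ambainis (2015). General methods for making a polynomial affine in each block of variables inflate its values by a factor exponential in the degree (Aaronson et al., 2016, O'Donnell and Zhao, 2016). We construct a polynomial that tolerates noise and for which this inflation does not occur. Its recursion is modelled on Høyer et al. (2003). What we add are damping factors and a bound at complex arguments. The idea of removing bias by complex noise goes back at least to Stefanski (1989).

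Section 2 contains the model and Section 3 the construction of the rule. Section 4 determines minimax regret. Section 5 treats responsiveness and ex-ante improvement, Section 6 repeated choice, and Section 7 concludes.

## 2 Choice among Many Actions

There are $K\ge2$ actions. The payoff vector $Y$ has an unknown distribution $P\in\Delta[0,1]^K$ with mean vector $\mu=\mu(P)$. The decision maker observes independent draws $y^1,\dots,y^n$ from $P$. A *rule* is a measurable map $\sigma:([0,1]^K)^n\to\Delta\{1,\dots,K\}$. We write $E_P\sigma_i$ for the ex-ante probability of choosing action $i$. *Regret* is
$$r(\sigma,P)=\max_i\mu_i-\sum_i\mu_i\,E_P\sigma_i .$$

A rule is *symmetric* if it does not depend on the labels of the actions. It is

- *correlation neutral* if $E_P\sigma=E_{P'}\sigma$ whenever $P$ and $P'$ have the same marginals;
- *risk neutral* if $E_P\sigma=E_{P'}\sigma$ whenever $\mu(P)=\mu(P')$;
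- *responsive* if $E_{P'}\sigma_i\ge E_P\sigma_i$ whenever $\mu_i(P')\ge\mu_i(P)$ and $\mu_j(P')\le\mu_j(P)$ for all $j\ne i$.

Each property implies the preceding one. Exchanging two labels shows that a symmetric responsive rule chooses a better action at least as often as a worse one.

We call any test or estimator risk neutral if the distribution of its output depends only on $\mu$. Such procedures can be chained. If each stage uses fresh observations and is risk neutral given the outputs of earlier stages, then the whole procedure is risk neutral.

The *binomial transformation* replaces each payoff $y_i^t$, independently, by $1$ with probability $y_i^t$ and by $0$ otherwise. It makes each marginal a function of its mean, but it does not remove dependence. The following example shows the consequence.

**Example 1** Let $K\ge3$ and $n\ge1$. Let $Y_2=1-Y_3$ be a fair coin, and let all other actions share a second, independent fair coin. Let $U$ and $V$ be the numbers of successes of actions 1 and 2, each reduced by $n/2$. Put
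$$a=\Pr(U>|V|),\qquad b=\Pr(U=|V|>0),\qquad c=\Pr(U=V=0).$$
Then $4a+2b+c=1$ and $b>0$. Fictitious play with uniform tie breaking chooses action 1 with probability
$$\frac a{K-2}+\frac b{K-1}+\frac cK<\frac1K .$$
For $K=3$ this tends to $1/4$ as $n$ grows.

The strict inequality persists if action 1 is perturbed so that its mean rises by a small $d>0$. Hence, for the loss $1_{\{\mu_i\le\max_j\mu_j-d\}}$, fictitious play has higher maximal risk than uniform choice. It therefore fails to attain minimax risk even among binary valued distributions, a point left open in Section 6 of Schlag (2007).

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Besides the bounds of Hoeffding and Chernoff we use two classical facts about a polynomial $p$ of degree at most $m$ (see DeVore and Lorentz, 1993, Chapter 4).

**(M)** *Markov's inequality.* If $p$ maps $[0,1]$ into a real interval of length $\ell$, then $|p'|\le m^2\ell$ on $[0,1]$.

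**(B)** *Bernstein's growth bound.* If $|p|\le1$ on $[-T,T]$, then for all $\zeta\in\mathbb C$,
$$|p(\zeta)|\le\Big(|\zeta|/T+\sqrt{1+|\zeta|^2/T^2}\Big)^m\le e^{m|\zeta|/T}.$$

## 3 A Risk Neutral Strategy

The main task is to test whether some action has a mean above a given threshold. In this section $K=1$ is allowed.

### 3.1 Averaging with Complex Weights

Let $\omega_1,\dots,\omega_N$ be independent points on the complex unit circle whose angles have density $(1+\cos\theta)/2\pi$. Then $E\omega_t=1/2$ and $E\omega_t^k=0$ for $k\ge2$. Given a real polynomial $f$ in $K$ variables and vectors $x^1,\dots,x^N\in\mathbb R^K$, define
$$Z=\frac2N\sum_{t=1}^N\omega_tx^t,\qquad F(x^1,\dots,x^N)=E_\omega f(Z).\tag{1}$$
The mean of $Z$ is the average $\bar x$ used by fictitious play.

**Lemma 1** *$F$ is real valued and affine in each $x^t$ separately.*

**Proof.** The distribution of the weights is invariant under conjugation, so $F$ is real. Fix all weights except $\omega_t$. In the expansion of $f(Z)$, the terms of degree $k$ in $x^t$ carry the factor $\omega_t^k$. Those with $k\ge2$ have expectation zero. ■

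If the $x^t$ are independent random vectors, the expectation of $F$ therefore depends only on their means. To use $F$ as a probability we must keep it bounded for every sample. This requires control of $f$ at complex arguments.

### 3.2 A Polynomial that Detects a Good Action

Let $\kappa=10^{-6}$, and let $\|\cdot\|$ be the maximum norm.

**Lemma 2** *For every $K$ there is a real polynomial $f$ in $K$ variables with the following properties.*

*(i) For $u\in[0,1]^K$ we have $0\le f(u)\le1$. Moreover, $f(u)\ge0.9$ if $\max_iu_i\le3\kappa$, and $f(u)\le1/e$ if $\max_iu_i\ge3/4$.*

*(ii) For each $u\in[\kappa,1-\kappa]^K$ there is a probability vector $w$ such that, for all $\xi\in\mathbb C^K$,*
$$|f(u+\xi)|\le\exp\Big(C\sqrt K\Big(\sum_iw_i|\xi_i|^2+\|\xi\|^3\Big)\Big).$$

The maximum norm enters (ii) only through its third power. This is why Theorem 1 contains no factor $\log K$.

**Proof.** Let $L$ be the smallest integer with $4^L\ge4K$, so that $2^L<4\sqrt K$. Let $H_k(q)$ be the probability that, in $k$ independent trials with success probability $q$, successes outnumber failures after every trial. It is a sum of terms $q^a(1-q)^{k-a}$ with $a>k/2$. On $[0,1]$,
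$$H_{k+1}\le H_k,\qquad 2q-1\le H_k(q)\le(2\sqrt q)^k,$$
where the lower bound is the gambler's ruin formula. Define polynomials in $z\in\mathbb C^K$ by
$$S_k(z)=\frac1K\sum_iH_k(z_i),\qquad G_1=\frac18,\qquad s_k=G_kS_k,\qquad G_{k+1}=4G_k(1-s_k).\tag{2}$$
On $[0,1]^K$ we have $0\le s_{k+1}\le4s_k(1-s_k)$ by induction, so all $s_k$ lie in $[0,1]$.

For $1\le k\le L$ put
$$t_k=\frac1{32\min\{k,L+1-k\}^2},\qquad M_k=\Big\lceil\frac{2^{L-k}}{k^2}+\frac{24}{t_k}\Big\rceil .$$
These satisfy
$$\sum_kt_k\le\frac18,\qquad\sum_k2^kM_k\le C2^L.\tag{3}$$
Finally, let
$$B_k(s)=\sum_{0\le j\le M_kt_k/2}\binom{M_k}js^j(1-s)^{M_k-j},\qquad f=\prod_{k=1}^LB_k(s_k).$$
For $s\in[0,1]$, $B_k(s)$ is a binomial lower tail. The first moment bound and Chernoff's bound give
$$1-B_k(s)\le 2s/t_k,\qquad\text{and}\qquad B_k(s)\le e^{-M_kt_k/24}\le1/e\ \text{ if }s\ge\tfrac34t_k.\tag{4}$$

Part (i). Each factor of $f(u)$ lies in $[0,1]$. If $\max_iu_i\le3\kappa$, then $s_k\le(8\sqrt{3\kappa})^k/32\le70^{-k}/32$. Hence $1-f\le\sum_k2k^270^{-k}<0.1$.

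If $\max_iu_i\ge3/4$, then $S_L\ge1/(2K)$. Suppose that $s_k<t_k$ for all $k<L$. Then $G_L\ge4^L/64$ by (3), and so $s_L\ge1/32=t_L$. Thus $s_k\ge t_k$ for some $k$, and $f\le1/e$ by (4).

Part (ii). We first bound degrees. Restart recursion (2) at level $k$ with a free variable $g$ in place of $G_k$, and let $R_k(g,z)=\prod_{k<j\le L}B_j(s_j)$. As $\deg G_{j+1}\le2\deg G_j+j$, we get $\deg s_j\le(k+2)2^{j-k}$. By (3),
$$\deg R_k\le Ck2^{L-k},\qquad\deg f\le C2^L.\tag{5}$$
As before, $0\le R_k(g,z)\le1$ whenever $z\in[0,1]^K$, $g\ge0$ and $gS_k(z)\le1$.

Now fix $u$ and define
$$w_{ij}=\frac{H_j(u_i)}{KS_j(u)},\qquad w_i=\sum_{j\ge1}\frac{w_{ij}}{j(j+1)},\qquad v^2=\sum_iw_i|\xi_i|^2,\qquad\eta=\|\xi\|.$$
Then $w$ is a probability vector and $v\le\eta$. Let $\eta_0$ be a small absolute constant.

Suppose first that $\eta\ge\eta_0$. The polynomial $(a,b)\mapsto f(u+a\operatorname{Re}\xi+b\operatorname{Im}\xi)$ is bounded by 1 for real $|a|,|b|\le\kappa/(2\eta)$. Applying (B) in each variable gives $|f(u+\xi)|\le\exp(4\eta\deg f/\kappa)$. This suffices, by (5) and because $\eta\le\eta^3/\eta_0^2$.

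Suppose now that $0<\eta<\eta_0$. Let $k$ be the first level at which $s_k(u)\ge t_k$ or $2^{-k}\le\eta^3$, with $k=L$ if there is none. Then
$$s_j(u)<t_j\ \text{ for }j<k,\qquad s_k(u)\le1/8,\qquad k\le1+3\log_2(1/\eta).$$
By the choice of $\eta_0$ we can thus make $k^7\eta$ smaller than any given absolute constant. We proceed in three steps.

*Step 1: the recursion is stable up to level $k$.* Adding $\xi_i$ to $u_i$ changes $u_i$ and $1-u_i$ by relative amounts of at most $|\xi_i|/\kappa$. So for $j\le k$,
$$|H_j(u_i+\xi_i)-H_j(u_i)|\le\big((1+|\xi_i|/\kappa)^j-1\big)H_j(u_i)\le Cj|\xi_i|H_j(u_i).$$
By Cauchy–Schwarz, $\sum_iw_{ij}|\xi_i|\le\sqrt{j(j+1)}\,v$. Hence
$$|S_j(u+\xi)/S_j(u)-1|\le b_j:=C_0j^2v\le1/20$$
for an absolute constant $C_0$. Write $s_j(u+\xi)=s_j(u)(1+\rho_j)$. By (2),
$$\frac{G_j(u+\xi)}{G_j(u)}=\prod_{l<j}\Big(1-\frac{s_l(u)}{1-s_l(u)}\rho_l\Big).$$
Let $\rho^*=\max_{l<j}|\rho_l|$, with $\rho^*=0$ for $j=1$. If $\rho^*\le1$, then by (3) this product differs from 1 by at most $e^{\rho^*/7}-1\le\rho^*/4$. It follows that $|\rho_j|\le b_j+\rho^*/2$. Induction gives
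$$|\rho_j|\le2b_j\le1/10\ \text{ for }j\le k,\qquad G_k(u+\xi)=G_k(u)(1+\gamma)\ \text{ with }|\gamma|\le C_0k^2\eta.\tag{6}$$

*Step 2: the first $k$ factors.* For $j\le k$ let $s=s_j(u)$, $s'=s(1+\rho_j)$ and $\nu=|s'|+|1-s'|$. Apply the inequality $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$ to $s'/s$ and to $(1-s')/(1-s)$. The linear terms cancel, and
$$\nu\le1+\frac{s}{2(1-s)}|\rho_j|^2\le1+|\rho_j|^2 .$$
Taking absolute values term by term gives $|B_j(s')|\le\nu^{M_j}B_j(|s'|/\nu)$. By (3) and (6),
$$\prod_{j\le k}|B_j(s_j(u+\xi))|\le\exp\Big(Cv^2\sum_jj^4M_j\Big)\le\exp(C\sqrt K\,v^2).\tag{7}$$
If $s_k(u)\ge t_k$, then $|s'|/\nu\ge\frac34t_k$ at level $k$. In that case (4) allows us to multiply the right side of (7) by the damping factor
$$\exp\big(-2^{L-k}/(768k^4)\big).\tag{8}$$

*Step 3: the remaining factors.* Their product is the value at $\zeta=\sqrt{-1}$ of $R_k(g(\zeta),z(\zeta))$, where
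$$g(\zeta)=G_k(u)(1+\operatorname{Re}\gamma+\zeta\operatorname{Im}\gamma),\qquad z(\zeta)=u+\operatorname{Re}\xi+\zeta\operatorname{Im}\xi .$$
Let $T=c_0/(k^2\eta)$ with $c_0=\min\{1/(2C_0),\kappa/4\}$. We may assume that $T\ge1$. For real $|\zeta|\le T$ we have $0\le g(\zeta)\le2G_k(u)$ and $\|z(\zeta)-u\|\le\kappa/(2k)$. Hence $z(\zeta)\in[0,1]^K$ and $S_k(z(\zeta))\le2S_k(u)$, so that
$$g(\zeta)S_k(z(\zeta))\le4s_k(u)\le1 .$$
The polynomial $R_k(g(\zeta),z(\zeta))$ is therefore bounded by 1 on $[-T,T]$. By (B) and (5), the remaining factors contribute at most
$$\exp(Ck^32^{L-k}\eta).\tag{9}$$

If $s_k(u)\ge t_k$, the product of (8) and (9) is at most 1, because $k^7\eta$ is small. If $2^{-k}\le\eta^3$, then (9) is at most $\exp(C\sqrt K\eta^3)$. Otherwise $k=L$ and no factors remain. In each case (7) completes the proof. ■

From now on $f$ is this polynomial and $F$ is given by (1).

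**Lemma 3** *There is an absolute constant $A$ such that, for $N\ge A\sqrt K$ and all $x^1,\dots,x^N\in[\kappa,1-\kappa]^K$,*
$$|F(x^1,\dots,x^N)-f(\bar x)|\le0.05 .$$

**Proof.** Let $\xi=Z-\bar x=\frac1N\sum_t(2\omega_t-1)x^t$. Define $v$ and $\eta$ as above, with $u=\bar x$. Then $\eta\le3$. Hoeffding's inequality, applied to real and imaginary parts, gives $\Pr(|\xi_i|\ge a)\le4e^{-Na^2/16}$. Hence
$$Ee^{N|\xi_i|^2/32}\le5,\qquad Ee^{N\eta^2/32}\le5K.\tag{10}$$
Apply Cauchy's coefficient estimates to $\zeta\mapsto f(\bar x+\zeta\xi)$ on the circle $|\zeta|=101$. By Lemma 2(ii) there is an absolute constant $b$ with
$$|f(Z)-f(\bar x)|\le\tfrac1{100}\exp\big(\tfrac b2\sqrt K(v^2+\eta^3)\big).$$
By Cauchy–Schwarz it suffices to show that $Ee^{b\sqrt Kv^2}\le5$ and $Ee^{b\sqrt K\eta^3}\le5$.

Let $A\ge192b$. The first bound follows from (10) by convexity, as $w$ does not depend on the weights $\omega_t$. For the second, note that on the event $b\sqrt K\eta^3>1$ we have
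$$b\sqrt K\eta^3\le\frac{N\eta^2}{64}\le\frac{N\eta^2}{32}-\frac{N(b\sqrt K)^{-2/3}}{64}.$$
Hence $Ee^{b\sqrt K\eta^3}\le e+5K\exp(-Ab^{-2/3}K^{1/6}/64)$. For large $A$ this is at most 5 for all $K$. ■

### 3.3 From Testing to Choosing

**Proposition 1** *Let $\tau\in\mathbb R$, $\varepsilon\in(0,1]$ and $\lambda\ge1$. There is a risk neutral test based on at most $C\lambda\sqrt K/\varepsilon^2$ observations that, with probability at least $1-e^{-\lambda}$, reports "low" if $\max_i\mu_i\le\tau$ and "high" if $\max_i\mu_i\ge\tau+\varepsilon$.*

**Proof.** Apply the binomial transformation and form $N=\lceil A\sqrt K\rceil$ batches of $\lceil C/\varepsilon^2\rceil$ observations. Set $x_i^t=1-\kappa$ if the average of action $i$ in batch $t$ exceeds $\tau+\varepsilon/2$, and $x_i^t=\kappa$ otherwise. Report "low" with probability
$$\frac{F(x^1,\dots,x^N)+0.05}{1.1}.$$
This is a probability by Lemmas 2(i) and 3. The vectors $x^t$ are independent and $Ex_i^t$ depends only on $\mu_i$. So the test is risk neutral by Lemma 1.

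By Hoeffding's inequality, $Ex_i^t\le2\kappa$ if $\mu_i\le\tau$, and $Ex_i^t\ge1-2\kappa$ if $\mu_i\ge\tau+\varepsilon$. After enlarging $A$, we also have $\|\bar x-Ex^1\|\le\kappa$ with probability at least $0.99$. Thus "low" is reported with probability at least $0.81$ in the first case and at most $0.01+(1/e+0.1)/1.1<0.44$ in the second. Take the majority of $\lceil C\lambda\rceil$ independent repetitions. ■

**Proposition 2** *For all $K$ and $n\ge1$ there is a symmetric risk neutral rule whose choice $I$ satisfies, for all $P$ and $x\ge0$,*
$$\Pr\big(\max_i\mu_i-\mu_I\ge x\big)\le2\exp\big(-cx\sqrt n/K^{1/4}\big).$$

**Proof.** We first estimate the largest mean in a set of $k$ actions at a given scale $\varepsilon\in(0,1]$. Start with the interval $[0,1]$. While the current interval $[a,a+\ell]$ has length $\ell>\varepsilon$, apply Proposition 1 with threshold $a+\ell/3$, gap $\ell/3$ and $\lambda=\ell/\varepsilon$. Keep the lower two thirds of the interval after "low" and the upper two thirds after "high". The estimate is the midpoint of the final interval.

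The lengths decrease geometrically, so this uses at most $\sum_\ell C\sqrt k/(\varepsilon\ell)\le C\sqrt k/\varepsilon^2$ observations. The largest mean leaves the interval at length $\ell$ with probability at most $e^{-\ell/\varepsilon}$, and the absolute error $\mathcal E$ is then at most $\ell$. If it never leaves, then $\mathcal E\le\varepsilon$. Hence
$$Ee^{\mathcal E/(2\varepsilon)}\le e^{1/2}+\sum_{j\ge0}e^{-(3/2)^j/2}\le4,\qquad\text{and so}\qquad Ee^{\mathcal E/(4\varepsilon)}\le2.\tag{11}$$

To choose an action, first permute the labels at random. At stage $j=0,1,\dots$ split the remaining actions into two halves whose sizes differ by at most one. Estimate the largest mean in each half at scale $\varepsilon_j=\varepsilon2^{-j/8}$, using fresh observations, and keep a half with the highest estimate. Stop when one action remains. This rule is symmetric and risk neutral. The number of observations it uses is at most
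$$\sum_jC\sqrt{K2^{-j}}\big/\varepsilon_j^2\le C'\sqrt K/\varepsilon^2$$
for an absolute constant $C'$.

The shortfall $\max_i\mu_i-\mu_I$ is at most the sum of all estimation errors. By (11) and convexity,
$$E\exp\Big(\frac{\max_i\mu_i-\mu_I}{8\sum_{j\ge0}\varepsilon_j}\Big)\le2 .$$
Take $\varepsilon^2=C'\sqrt K/n$. If this exceeds 1, uniform choice satisfies the last inequality. The tail bound follows. ■

## 4 Minimax Regret

We now show that no neutral rule does better. For $d\in(0,1/2]$, let $P^i$ be the distribution with independent binary payoffs in which action $i$ has mean $1/2+d$ and all others have mean $1/2$.

**Proposition 3** *Every correlation neutral rule based on $n$ observations satisfies*
$$\frac1K\sum_iE_{P^i}\sigma_i\le\min\Big\{\frac{28(1+3nd^2)}{\sqrt K},\ \frac12+d\sqrt{2n}\Big\}.$$
*In particular, the left side is at most $3/4$ if $nd^2\le\sqrt K/1800$.*

**Proof.** Let $\varphi_i(z)$ be the probability of choosing $i$ when payoffs are binary and independent with means $(1+z_j)/2$. This is a polynomial in $z$. For a set $S$ of actions let $\varphi_S=\sum_{i\in S}\varphi_i$.

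Fix $x\in\{0,1\}^K$ and $\zeta\in[-1,1]$. By correlation neutrality, $\varphi_S(\zeta x)$ is unchanged if all actions with $x_j=1$ share a single coin of mean $(1+\zeta)/2$, while the others remain independent fair coins. Conditioning on the number of successes of the shared coin gives
$$\varphi_S(\zeta x)=\sum_{j=0}^nb_j\binom nj\Big(\frac{1+\zeta}2\Big)^j\Big(\frac{1-\zeta}2\Big)^{n-j},$$
where the $b_j\in[0,1]$ do not depend on $\zeta$. This polynomial identity extends to complex $\zeta$, so
$$|\varphi_S(\zeta x)|\le\Big(\frac{|1+\zeta|+|1-\zeta|}2\Big)^n\le(1+|\zeta|^2)^{n/2}.$$
Let $\varphi_{S,k}$ be the homogeneous part of $\varphi_S$ of degree $k$. Cauchy's estimate on $|\zeta|=4d$ gives $|\varphi_{S,k}(2dx)|\le2^{-k}e^{8nd^2}$. With $D=\lceil12nd^2\rceil+1$ we obtain
$$|\varphi_{S,D+j}(2dx)|\le2^{-j-1}\quad\text{for }j\ge1.\tag{12}$$

Let $X_i$, $i\in S$, be independent binary variables of mean $p$, and let $X_i=0$ outside $S$. Put $Q(p)=E\varphi_S(2dX)$ and $Q_k(p)=E\varphi_{S,k}(2dX)$. Then $Q_k$ is a polynomial of degree at most $k$. By (12), $\sum_{k\le D}Q_k$ maps $[0,1]$ into $[-1/2,3/2]$. Applying (M) to this sum and to each later term yields
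$$Q'(0)\le2D^2+\sum_{j\ge1}(D+j)^22^{-j}=3D^2+4D+6\le\beta^2,$$
where $\beta=7(1+3nd^2)$. On the other hand, with $e_i$ the $i$-th unit vector,
$$Q'(0)=\sum_{i\in S}\big(\varphi_S(2de_i)-\varphi_S(0)\big)\ge\sum_{i\in S}E_{P^i}\sigma_i-|S|\varphi_S(0).$$

We may assume $\beta\le\sqrt K$, as the first bound is trivial otherwise. Partition the actions into at most $2\sqrt K/\beta$ sets of size at most $\lceil\beta\sqrt K\rceil$. The numbers $\varphi_S(0)$ add up to 1. Summing over the partition gives
$$\sum_iE_{P^i}\sigma_i\le\lceil\beta\sqrt K\rceil+2\beta\sqrt K\le4\beta\sqrt K,$$
which is the first bound.

The sample distribution under $P^i$ has relative entropy at most $4nd^2$ with respect to that under independent fair coins. Pinsker's inequality gives $E_{P^i}\sigma_i\le\varphi_i(0)+d\sqrt{2n}$, and averaging gives the second bound. For the last claim, use the first bound if $\sqrt K\ge56$ and the second otherwise. ■

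**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds for all $K\ge2$, both for the class of correlation neutral rules and for the class of risk neutral rules.*

*(i) For all $n\ge1$,*
$$c\min\Big\{1,\frac{K^{1/4}}{\sqrt n}\Big\}\le\inf_\sigma\sup_Pr(\sigma,P)\le C\min\Big\{1,\frac{K^{1/4}}{\sqrt n}\Big\}.$$

*(ii) Let $d\in(0,1/2]$. Consider the smallest sample size at which some rule in the class chooses the best action with probability at least $0.9$ whenever its mean exceeds all others by at least $d$. This sample size lies between $c\sqrt K/d^2$ and $C\sqrt K/d^2$.*

**Proof.** Part (i). For the upper bound, integrate the tail bound of Proposition 2. For the lower bound, take $d=\min\{1/2,K^{1/4}/\sqrt{1800n}\}$. By Proposition 3, regret averaged over $P^1,\dots,P^K$ is at least $d/4$.

Part (ii). The upper bound is Proposition 2 with $x=d$. The lower bound is the last claim of Proposition 3. ■

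**Remark 1** Actions are independent under each $P^i$. A rule that is protected against correlation thus pays the full price even when no correlation is present.

## 5 Responsive and Ex-Ante Improving Rules

A sequence of rules $(\sigma^n)_{n\ge0}$, one for each sample size, is *ex-ante improving* if its expected payoff is nondecreasing in $n$ for every $P$ (Schlag, 2007). Responsive rules are subject to the lower bound of Theorem 1. We show that they can nearly attain it while being ex-ante improving.

**Theorem 2** *For every $K\ge2$ there is an ex-ante improving sequence of symmetric responsive rules such that, for all $n\ge1$,*
$$\sup_Pr(\sigma^n,P)\le C\,\frac{K^{1/4}(\log(Kn))^{5/2}}{\sqrt n}.$$

We imitate, with very high accuracy, a noisy version of fictitious play among independent actions. A small weight on a linear rule then absorbs the error. Creating slack by mixing with an inferior rule is an idea used by Bousquet et al. (2022).

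**Proof.** Let $\bar\mu=\frac1K\sum_i\mu_i$ and $V=\frac1K\sum_i(\mu_i-\bar\mu)^2$. The *gain* of a rule is its expected payoff minus $\bar\mu$.

*Step 1: an ideal rule.* Fix $m\ge1$ and $h\in(0,1]$, and put $a=mh$ and $\theta=a/(1+a)$. Consider signals $W_i=X_i+U_i$. Here $X_i$ is Poisson with mean $m\mu_i$, $U_i$ is geometric on $\{0,1,\dots\}$ with mean $a$, and all these variables are independent. The ideal rule chooses uniformly among the actions with the highest signal. Let $\psi(\mu)$ be its choice probabilities and $g$ its gain. As $W_j$ is stochastically increasing in $\mu_j$, we have $\partial_j\psi_i\le0$ for $j\ne i$. We claim that
$$g\text{ is nondecreasing in }m\text{ and nonincreasing in }h,\qquad g\ge V/6.\tag{13}$$

We have
$$\Pr(W_i=w)=(1-\theta)\theta^we^{-m\mu_i}\sum_{j\le w}\frac{(m\mu_i/\theta)^j}{j!}.$$
This family has a monotone likelihood ratio. Indeed, for $x'>x>0$ the ratio of the partial exponential sums at $x'$ and $x$ is a weighted average of the increasing terms $(x'/x)^j$, $j\le w$. The case $x=0$ is immediate.

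Take the uniform prior over the permutations of $\mu$. Pairing permutations that differ by an exchange of $i$ and $j$ shows that $W_i\ge W_j$ implies a weakly higher posterior mean for $i$. So the ideal rule is a Bayes rule, and by symmetry $g$ is the Bayes gain.

Signals with parameters $m'\ge m$ and $h'\le h$ can be garbled into signals with parameters $(m,h)$. First keep each unit of the signal with probability $m/m'$. This leaves a Poisson variable of mean $m\mu_i$ plus a geometric variable of mean $mh'$. Then, with probability $1-h'/h$, add an independent geometric variable of mean $mh$. Multiplying generating functions shows that the total noise is now geometric with mean $mh$. Garbling cannot raise the Bayes gain, which proves the monotonicity in (13).

For $m=h=1$, let $b_i=1_{\{W_i>0\}}$, with average $\bar b$, and choose $i$ with probability $(1+b_i-\bar b)/K$. The function $Eb_i=1-e^{-\mu_i}/2$ has slope at least $1/6$, so this rule has gain at least $V/6$. This proves (13).

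*Step 2: imitating the ideal rule.* For large absolute constants $C_1$ and $C_2$ put
$$\ell=C_1(5+\log(Kn)),\qquad h=C_2K^{1/4}\ell^{3/2}/\sqrt n,\qquad m=4\ell/h^2,\qquad q=\lceil512\ell\rceil .$$
As $n$ grows, $h$ and $h\ell$ decrease and $m$ increases. Let $n_0\ge2$ be the first $n$ with $h\ell\le1/2$, and assume $n\ge n_0$. Then $1\le a\le m$ and $2mq\le n/2$.

Draw the $U_i$ and let $v_i=\mu_i+U_i/m$. Build a shortlist by applying Proposition 2 a total of $\min\{q,K\}$ times. Each application is to the actions not yet selected, with payoffs $(y_i+\min\{U_i/m,1\})/2$, and uses $\lfloor n/(2q)\rfloor$ fresh observations.

Next draw independent Poisson variables $J_i$ of mean $m$. For each shortlisted action, let $X_i$ be its number of successes in a separate block of $J_i$ fresh, binomially transformed observations. Choose uniformly among the shortlisted actions with the highest $X_i+U_i$. If the observations run out, choose uniformly among all actions. With labels permuted at random, this rule is symmetric and risk neutral. Let $\tilde\psi(\mu)$ be its choice probabilities.

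Couple it with the ideal rule by supplying independent Poisson variables $X_i$ for the actions that were not sampled. Consider the following events.

(a) Some $U_i$ exceeds $2a\ell$, which is at most $m$.

(b) Some $|X_i-m\mu_i|$ exceeds $a$, or some $J_i$ exceeds $2m$.

(c) Event (a) does not occur, but some selection falls short of the highest remaining $v_i$ by more than $h$.

(d) More than $q$ actions satisfy $v_i\ge\max_jv_j-3h$.

Events (a) and (b) have probability at most $CKe^{-\ell}$. This follows from $\Pr(U_i>x)\le e^{-x/(2a)}$ and from the Poisson tail bound $2e^{-a^2/(4m)}=2e^{-\ell}$. By Proposition 2, event (c) has probability at most $2qe^{-\ell}$ if $C_2$ is large.

For (d) we may assume $K>q$. Let $\Lambda(x)=\sum_i\Pr(v_i\ge x)$. Then $\Lambda(x+h)\ge\theta^{a+1}\Lambda(x)\ge\Lambda(x)/4$. Let $x$ be the largest integer multiple of $h$ with $\Lambda(x)\ge\ell$. Then $\Pr(\max_iv_i<x)\le e^{-\ell}$ and $\Lambda(x-3h)\le256\ell$. By Chernoff's bound, (d) has probability at most $2e^{-\ell}$.

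So the four events have total probability at most $p:=C(K+\ell)e^{-\ell}$. Outside them, every action with the highest signal has $v_i\ge\max_jv_j-2h$. It must be on the shortlist, since otherwise it and the $q$ selected actions would produce event (d). The two rules then agree, and the chosen mean is within $2h+2h\ell\le4h\ell$ of the best. In particular $\|\tilde\psi-\psi\|\le p$ for all $\mu$.

*Step 3: the derivatives are close as well.* Evaluating the rule at independent binary payoffs shows that $\tilde\psi_i$ is a polynomial of degree at most $n$ in each $\mu_j$. Write each $X_j$ in the ideal rule as a binomial variable with $J_j$ trials. Conditional on $J$, its choice probabilities are polynomials of degree at most $J_j$ in $\mu_j$, with values in $[0,1]$. The event $\max_lJ_l>n$ has probability at most $p$. Splitting $\psi_i$ according to this event and using (M), we obtain
$$|\partial_j(\tilde\psi_i-\psi_i)|\le4pn^2+E\big[J_j^21_{\{\max_lJ_l>n\}}\big]\le Cn^2\sqrt p\le\frac1{48K^2n^2},\tag{14}$$
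provided $C_1$ is large.

By symmetry, $\tilde\psi-\psi$ vanishes when all means are equal. Its components always sum to zero. So the gains of the two rules differ by at most
$$\frac{(\sum_i|\mu_i-\bar\mu|)^2}{48K^2n^2}\le\frac V{48n^2}.\tag{15}$$

*Step 4: the rule.* The *linear rule* chooses $i$ with probability $\frac1K+\frac1{12K}\big(y^1_i-\frac1K\sum_jy_j^1\big)$. It is risk neutral, its gain is $V/12$, and its cross derivatives equal $-1/(12K^2)$.

Let $\sigma^0$ be uniform choice. For $n\ge1$, let $\sigma^n$ use the linear rule with probability $\alpha_n$ and the rule of Step 2 otherwise, where $\alpha_n=1$ for $n<n_0$ and $\alpha_n=1/n$ for $n\ge n_0$.

By (14), all cross derivatives of the choice probabilities of $\sigma^n$ are nonpositive. As the probabilities sum to one, the own derivatives are nonnegative. So $\sigma^n$ is responsive.

The gain is $0$ for $n=0$ and $V/12$ for $1\le n<n_0$. Let $n\ge n_0-1$. If the ideal rule were used in place of its imitation, (13) shows that the gain would rise from $n$ to $n+1$ by at least
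$$(\alpha_n-\alpha_{n+1})\frac V{12}\ge\frac V{24n^2}.$$
This covers the errors (15) at both sample sizes. So the sequence is ex-ante improving.

Finally, regret is at most $4h\ell+p+1/n$ for $n\ge n_0$, and at most $1<2h\ell$ for $n<n_0$. Both expressions obey the stated bound. ■

## 6 Repeated Choice

Assume now that the decision maker chooses in rounds $t=1,2,\dots$ and observes all payoffs after each round. Her strategy is neutral if the rule used in each round is neutral.

**Corollary 1** *Among correlation neutral strategies, and among risk neutral strategies, the value of minimax regret equals, up to absolute constants,*

*(i) $\min\{1,K^{1/4}/\sqrt N\}$ when payoffs are averaged over $N$ rounds;*

*(ii) $\min\{1,K^{1/4}\sqrt{1-\delta}\}$ when round $t$ has weight $(1-\delta)\delta^{t-1}$, where $\delta\in(0,1)$.*

*A single strategy attains these orders for all $N$ and $\delta$.*

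**Proof.** Use the rule of Proposition 2 in each round after the first. Regret in round $t$ is then at most $CK^{1/4}/\sqrt t$, and summing gives both upper bounds.

For the lower bounds, draw $P$ uniformly from $P^1,\dots,P^K$ with $d=\min\{1/2,K^{1/4}/\sqrt{1800N}\}$. By Proposition 3, expected regret is at least $d/4$ in each of the first $N$ rounds. In (ii) take $N=\lceil1/(1-\delta)\rceil$, so that these rounds have total weight at least $1-1/e$. ■

## 7 Conclusion

With two actions, a decision maker can ignore everything but the means at no cost in maximal regret. With many dependent actions she cannot. Exact neutrality raises the required sample size from order $\log K$ to order $\sqrt K$. Responsiveness and ex-ante improvement then cost only logarithmic factors more.

Exactness is essential to the lower bound. Logit choice with parameter $\lambda$, applied to empirical averages, has regret at most $(\log K)/\lambda+C\sqrt{(\log K)/n}$. Its choice probabilities are within $C\lambda\sqrt{(\log K)/n}$ in total variation of a function of the means. So fixed tolerances for both regret and bias can be met with a sample that is polylogarithmic in $K$.

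Our constants are large, and we make no claim that the rules are practical. We have not determined whether the logarithms in Theorem 2 are needed. The exact minimax rule among unrestricted rules for three or more dependent actions also remains unknown. Example 1 shows only that it is not, in general, fictitious play.
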